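# Sharp Asymptotics for the Energy Generated by Rounding in Symbolic Controllers: A Diophantine Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller whose state, input and output are rounded to grids generally satisfies a passivity inequality only up to an additive constant $\alpha$. Known estimates of $\alpha$ treat round-off as an arbitrary bounded disturbance. We ask how much energy the rounded controller really generates. For stable, controllable linear controllers with rational matrices, sampling time $\tau$ and grid steps, we prove that a uniformly bounded change of the input makes the round-off errors follow any admissible sequence, to any fixed accuracy, forever after a fixed delay. Consequently, if the output index is nonnegative and the input index is $\delta$ below the best one of the sampled controller, the least $\alpha$ is $(\tau\kappa^2/4+o(1))/\delta$, with $\kappa$ determined by the frequency responses and the grids. If the output matrix has full row rank, then $\kappa>0$ and no finite $\alpha$ works at $\delta=0$. The same asymptotic law holds in stable feedback with a linear plant. For contracting nonlinear controllers on compact sets, with a $C^1$ storage function and under a nondegeneracy condition, we find the first-order term of the least $\alpha$ in the mesh size, for almost all ratios of the grid steps.

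## I. Introduction

Suppose that a controller is designed in continuous time and then run as a program that rounds every variable to the nearest grid point. Can its environment extract energy from the rounding, and how fast? Xu, Ozay and Gupta [1] showed that such a symbolic controller is quasi-passive: it satisfies a passivity inequality with smaller indices and an added constant $\alpha$. Their constant grows without bound as the index loss charged to quantization shrinks. This could be an artifact of the estimate, since round-off errors are produced by the input and cannot obviously be chosen by an adversary. We show that, for sampled linear controllers with rational data, they can in effect be chosen. This identifies the least $\alpha$, over all storage functions, up to a factor tending to one.

Dissipativity goes back to [2], and quasi-dissipative systems are studied in [3]. The loss of passivity caused by sampling is bounded in [4]. For the approximately bisimilar models of [5] and their variants, the results closest to ours are [1], its journal version [6], and the extension to general quadratic supplies in [7]. These give sufficient conditions. We know of no matching lower bounds. The same disturbance model underlies worst-case error bounds for digital loops and filters [8], [9], and the power gain bounds of [10]. Wave digital filters preserve passivity by using a different rounding rule [11]. Our subject is the nearest-point rule of [1].

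Number theory has been applied to round-off before. Vladimirov [12], extending work of Voevodin, proved that for an autonomous linear map with a nonresonant matrix, any finite number of successive round-off errors are independent and uniform as the initial state ranges over the lattice; see also [13]. Kronecker's theorem and transcendence are used in [14] to study invertibility of scalar quantized systems. We borrow the nonresonance viewpoint from these works. A lower bound on $\alpha$ needs more: the errors must be prescribed over an infinite horizon, along a given input, at a bounded cost per step. We obtain this with no genericity assumption, because sampling a rational system produces transcendental coefficients. Our upper bounds use limits of stationary processes, a standard device in ergodic optimization [15].

*Notation:* For vectors, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean, maximum and sum norms. For sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the $\ell_2$ inner product and norm. A rational matrix $H$ without poles on the unit circle is identified with its convolution operator, and $H^*$ is the adjoint. Stationary means strictly stationary, and $\mathbb E$ is expectation.

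## II. Preliminaries

### A. Control Systems and Symbolic Models

Let $\Sigma$ be a continuous-time system with state in $\mathbb R^n$ and input and output in $\mathbb R^m$. Holding the input for a time $\tau$ gives the sampled system $T_\tau(\Sigma)$:
$$x[k+1]=F(x[k],u[k]),\qquad y[k]=h(x[k],u[k]).$$
As in [1], the trajectories of the *symbolic model* $T_{\tau\mu\eta}(\Sigma)$ are the sequences $\hat x[k]\in\eta\mathbb Z^n$ and $\hat u[k],\hat y[k]\in\mu\mathbb Z^m$ whose errors
$$e[k]=\hat x[k+1]-F(\hat x[k],\hat u[k]),\qquad d[k]=\hat y[k]-h(\hat x[k],\hat u[k])$$
satisfy $\|e[k]\|\le\eta/2$ and $\|d[k]\|\le\mu/2$. At a tie, both roundings are allowed.

### B. Quasi-passivity

Write $s(u,y)=u^Ty-\nu|u|^2-\rho|y|^2$, where $\nu,\rho$ are the passivity indices.

**Definition 1.** The *energy generation* $\alpha^*(\nu,\rho)$ is the infimum of the $\alpha\ge0$ for which some real-valued $V\ge0$ satisfies
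$$V(\hat x[k+1])-V(\hat x[k])\le\tau s(\hat u[k],\hat y[k])+\alpha\tag{1}$$
on every transition. It is $\infty$ if there is no such $\alpha$.

No regularity is imposed on $V$, so a lower bound on $\alpha^*$ applies to every method of certifying (1).

### C. Problem Setup

We seek $\alpha^*$ for the controller alone (Section III) and in a feedback loop (Section IV). The baseline is the sampled system, so the degradation we measure is due to quantization alone. Two classical theorems will be used.

*Kronecker's theorem* [16, Ch. III]. Let $\Theta\in\mathbb R^{p\times p'}$. A vector $b$ lies in the closure of $\Theta\mathbb Z^{p'}+\mathbb Z^p$ if and only if $a^Tb\in\mathbb Z$ for every $a\in\mathbb Z^p$ with $\Theta^Ta\in\mathbb Z^{p'}$.

*The Lindemann–Weierstrass theorem* [17, Thm. 1.4]. The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

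## III. Energy Generation of the Symbolic Model

We begin with linear controllers.

**Assumption 1.** $\Sigma$ is $\dot x=A_0x+B_0u$, $y=Cx+Du$, with $A_0$ Hurwitz and $(A_0,B_0)$ controllable. The four matrices and the numbers $\tau,\mu,\eta>0$ are rational.

Then $F(x,u)=Ax+Bu$, where $A=\exp(\tau A_0)$ and $B=(A-I)A_0^{-1}B_0$. The set $\mathcal D$ of output errors that occur is finite and symmetric, and it contains $0$. Put $\mathcal E=[-\eta/2,\eta/2]^n\times\mathcal D$.

**Theorem 1.** Under Assumption 1, there is an integer $L$ such that every $\zeta>0$ admits a constant $K$ with the following property. Let $u^\circ[k]\in\mathbb R^m$ and $(e^\circ[k],d^\circ[k])\in\mathcal E$ be any sequences that vanish for $k<L$. Then $T_{\tau\mu\eta}(\Sigma)$ has a trajectory from $\hat x[0]=0$ such that, for all $k\ge0$,
$$\|\hat u[k]-u^\circ[k]\|\le K,\qquad\|e[k]-e^\circ[k]\|\le\zeta,\qquad d[k]=d^\circ[k].$$
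No tie occurs in the rounding of its states.

*Proof:* See Appendix I.

In particular, the classical worst-case error bound cannot be improved for any such controller.

**Corollary 1.** Under Assumption 1, drive $T_{\tau\mu\eta}(\Sigma)$ and $T_\tau(\Sigma)$ from rest by the same grid input. The supremum of $|\hat x_i[k]-x_i[k]|$ over inputs and times equals $\frac\eta2\sum_{j\ge0}\|\operatorname{row}_i(A^j)\|_1$.

*Proof:* The difference of the states is $\sum_{j<k}A^je[k-1-j]$. Prescribe errors $\pm\eta/2$ with matching signs in Theorem 1, and let $k\to\infty$ and $\zeta\to0$. ∎

We turn to passivity. From rest, the output is $G\hat u+N\varepsilon$, where $\varepsilon=(e,d)$ and
$$G(z)=C(zI-A)^{-1}B+D,\qquad N(z)=\begin{bmatrix}C(zI-A)^{-1}&I\end{bmatrix}.$$
Fix $\rho\ge0$ and define
$$\begin{aligned}
\Pi&=\tfrac12(G+G^*)-\rho G^*G,&\nu_\tau&=\min_\omega\lambda_{\min}\Pi(e^{i\omega}),\\
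\Psi&=\Pi-\nu_\tau I,&M&=N^*(I-2\rho G).
\end{aligned}\tag{2}$$
By the usual frequency-domain test, $\nu_\tau$ is the supremum of the indices $\nu$ that $T_\tau(\Sigma)$ admits together with $\rho$. Frequencies attaining the minimum are called *critical*.

A *lossless input* is a real stationary process $v$ with $\mathbb E|v[0]|^2\le1$ and $\Psi v=0$ almost surely. Set
$$\sigma(p)=\max_{\varepsilon\in\mathcal E}p^T\varepsilon,\qquad\kappa=\sup_{v\text{ lossless}}\mathbb E\,\sigma\big((Mv)[0]\big).\tag{3}$$

**Theorem 2.** Let Assumption 1 hold and let $\rho\ge0$.

(i) $\alpha^*(\nu_\tau-\delta,\rho)$ is finite for every $\delta>0$, and
$$\lim_{\delta\downarrow0}\ \delta\,\alpha^*(\nu_\tau-\delta,\rho)=\frac{\tau\kappa^2}{4}.\tag{4}$$

(ii) If $C$ has full row rank, then $\kappa>0$, and $\alpha^*(\nu,\rho)$ is finite if and only if $\nu<\nu_\tau$.

(iii) Suppose that $m=1$, that $\omega$ is the only critical frequency in $[0,\pi]$, and that $\omega/\pi$ is $0$, $1$ or irrational. Then
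$$\kappa=c_\omega\sqrt{1-4\rho\nu_\tau}\,\Big(\frac\eta2\big\|C(e^{i\omega}I-A)^{-1}\big\|_1+\max\mathcal D\Big),\tag{5}$$
where $c_0=c_\pi=1$, and $c_\omega=2\sqrt2/\pi$ in the irrational case.

*Proof:* See Appendix II.

**Remark 1.** If ties are resolved by a fixed rule, the upper bound in (4) persists. The proof of the lower bound applies with $\mathcal D$ replaced by $\{d\in\mathcal D:\|d\|<\mu/2\}$. Hence, when $C$ has full row rank, the order $1/\delta$ and the finiteness criterion in (ii) hold for every tie rule.

**Remark 2.** The lower bound uses inputs of root mean square size about $\kappa/(2\delta)$, and so uses the unbounded grids of [1]. It comes from correlation between input and error. A model of round-off as independent zero-mean noise removes that correlation and misses the blow-up.

**Remark 3.** Rationality of $A_0$, $B_0$ and $\tau$ enters only through Lemma 1 below. For arbitrary real $A_0,B_0$ with the same stability and controllability properties, that lemma holds for all but countably many $\tau$. Also, for fixed $\zeta$, Theorem 1 survives small perturbations of $(A,B)$, such as storing them with enough bits. Both facts are verified in Appendix I.

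For nonlinear controllers we use finite grids and let the mesh tend to zero. Fix any $\nu,\rho\in\mathbb R$ and compact sets $X\subset\mathbb R^n$, $U\subset\mathbb R^m$.

**Assumption 2.** The maps $F$ and $h$ are $C^1$, and the following hold.

(a) $F(X\times U)\subset\operatorname{int}X$, and in some norm $F(\cdot,u)$ is a contraction on $X$, uniformly in $u\in U$.

(b) There is a $C^1$ function $V_0\ge0$ such that, on $X\times U$,
$$W(x,u):=\tau s(u,h(x,u))+V_0(x)-V_0(F(x,u))\ge0.$$

(c) The zero set $Z$ of $W$ in $X\times U$ lies in $X\times\operatorname{int}U$. At each point of $Z$, every row of the $(n+m)\times m$ matrix $J=\partial_u(F,h)$ is nonzero.

Take $t=(t^x,t^u,t^y)\in(0,\infty)^{n+2m}$ and a small $\gamma>0$. Give each coordinate its own grid step, the corresponding entry of $\gamma t$, and keep only states in $X$ and inputs in $U$. Let $\alpha^*_{\gamma t}$ be the energy generation of this finite model.

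A *lossless motion* is a stationary trajectory $(x[k],u[k])_{k\in\mathbb Z}$ of $T_\tau(\Sigma)$ lying in $Z$. Put
$$g_t(x,u)=\frac12\sum_it_i^x\,|\partial_iV_0(F(x,u))|+\frac\tau2\sum_jt_j^y\,|u_j-2\rho h_j(x,u)|.$$
Let $\Lambda(t)$ be the supremum of $\mathbb E\,g_t(x[0],u[0])$ over lossless motions, or $0$ if there are none.

**Theorem 3.** Under Assumption 2, $\limsup_{\gamma\downarrow0}\alpha^*_{\gamma t}/\gamma\le\Lambda(t)$ for every $t$. For Lebesgue almost every $t$,
$$\alpha^*_{\gamma t}=\gamma\Lambda(t)+o(\gamma).$$

*Proof:* See Appendix III.

For a Lipschitz storage function, the constant in [1] is of first order in the precision. In the setting of Theorem 3, that order is attained exactly when some lossless motion has $\mathbb E\,g_t>0$.

## IV. Energy Generation of the Closed-loop System

Let $\Sigma_1$ be a linear plant with arbitrary real matrices, placed between a hold and a sampler. Let the controller $\Sigma_2$ satisfy Assumption 1. Following [1], connect the plant to $T_{\tau\mu\eta}(\Sigma_2)$ by
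$$u_1=w_1-\hat y_2,\qquad\hat u_2=w_2+y_1+r,\qquad\|r[k]\|\le\mu/2,$$
where $r$ is the error of the input quantizer. The loop has real input $w=(w_1,w_2)$ and output $y=(y_1,\hat y_2)$. Its transitions are all solutions of these equations. Define $\alpha_c^*$ as in Definition 1, with supply $s(w,y)$ and $V$ a function of both states.

Let $G_1,G_2$ be the sampled transfer matrices. From rest, $y=G_cw+N_c(e,d,r)$, where
$$\Delta=\begin{bmatrix}I&G_1\\-G_2&I\end{bmatrix},\qquad G_c=\Delta^{-1}\begin{bmatrix}G_1&0\\0&G_2\end{bmatrix},$$
$$N_c=\Delta^{-1}\begin{bmatrix}0\\I\end{bmatrix}\begin{bmatrix}C(zI-A)^{-1}&I&G_2\end{bmatrix}.$$
Define $\nu_c$, $\kappa_c$ and the critical frequencies by (2) and (3), using $G_c$, $N_c$ and the error set $\mathcal E\times[-\mu/2,\mu/2]^m$.

**Theorem 4.** Suppose that $\Sigma_2$ satisfies Assumption 1, that $\rho\ge0$, and that the sampled loop without quantization is well posed and asymptotically stable. Then $\alpha_c^*(\nu_c-\delta,\rho)$ is finite for $\delta>0$, and
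$$\lim_{\delta\downarrow0}\ \delta\,\alpha_c^*(\nu_c-\delta,\rho)=\frac{\tau\kappa_c^2}{4}.$$
Suppose further that $C$ has full row rank, $\nu_c\ne0$, and $G_2-G_1^*$ is nonsingular at some critical frequency. Then $\kappa_c>0$, and $\alpha_c^*(\nu,\rho)$ is finite if and only if $\nu<\nu_c$.

*Proof:* See Appendix IV.

The theorem covers all joint storage functions, including those that are not sums of a plant term and a controller term.

## V. Example

The cruise controller of [1] has
$$A_0=\begin{bmatrix}-1&-1\\1&-2\end{bmatrix},\quad B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad C=-\begin{bmatrix}0.5&0.5\end{bmatrix},\quad D=2,$$
with $\tau=0.3$, $\mu=\eta=0.1$ and $\rho=0.42$. Assumption 1 holds, and $\mathcal D=\{0,\pm0.05\}$. To the digits shown,
$$G(z)=2-\frac{0.09457\,(z-1)}{z^2-1.23246z+0.40657}.$$
With $b=1-\cos\omega$,
$$1-4\rho\Pi=0.4624+\frac{0.2161b^2-0.1344b}{0.0303+0.2145b+1.6263b^2}.$$
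The fraction is increasing wherever it is positive, so $\pi$ is the only critical frequency in $[0,\pi]$. We obtain $\nu_\tau=0.2691$ and $\|C(I+A)^{-1}\|_1=0.6124$. Formula (5) gives $\kappa=0.0597$, and hence
$$\alpha^*(\nu_\tau-\delta,\,0.42)\sim\frac{2.67\times10^{-4}}{\delta}.$$
Under any tie rule, Remark 1 gives $\liminf\delta\alpha^*\ge3.85\times10^{-5}$.

The plant is $\dot x_1=u_1-0.01x_1$, $y_1=x_1$. On the unit circle $|G_2-2|<0.3$, and $G_1/(1+2G_1)$ is stable with gain $100/201$. The sampled loop is therefore stable by the small-gain theorem. The Nyquist curve of $G_1$ is the circle with diameter approximately $[-0.15,100]$, so $G_2\ne G_1^*$ at every frequency. The upper left entry of $G_c$ is nonzero and strictly proper, so its real part has mean zero and is negative somewhere. This gives $\nu_c<0$. Theorem 4 now shows that $\kappa_c>0$ for every $\rho\ge0$.

For a nonlinear illustration, take
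$$\dot x=-x+u,\qquad y=u-x+u(u^2-1)^2,$$
with $\nu=\rho=0$, $X=[-3,3]$ and $U=[-2,2]$. Put $a=e^{-\tau}$ and $V_0=\tau x^2/(2-2a)$. Then
$$W=\tau\Big[\tfrac{1+a}{2}(u-x)^2+u^2(u^2-1)^2\Big].$$
Assumption 2 holds, and $Z$ consists of the equilibria $x=u\in\{0,\pm1\}$. Thus $\Lambda(t)=\frac\tau2\big(t^x/(1-a)+t^y\big)$.

## VI. Conclusions

For stable, controllable linear controllers with rational data, the environment can steer the round-off errors of the symbolic model at a bounded cost per step. This determines the leading term of the least quasi-passivity constant, alone and in feedback. When the output matrix has full row rank, the trade-off between index loss and energy generation is unavoidable for nearest-point rounding. In the nonlinear setting of Assumption 2, the first-order energy generation is governed by the lossless motions. We have not treated negative output indices in the linear results, or rates of convergence in (4).

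## Appendix I: Proof of Theorem 1

**Lemma 1.** There is an integer $L$ with the following property. If $a_1,\dots,a_L\in\mathbb Q^n$ and the row vectors
$$\sum_{j=k+1}^La_j^TA^{j-k-1}B,\qquad0\le k<L,\tag{6}$$
are all rational, then $a_L=0$.

*Proof:* Only finitely many rational numbers are ratios of two eigenvalues of $A_0$. Choose $n$ primes, none of which is the reduced denominator of such a ratio, and let $L$ be the largest. For a chosen prime $l$ and eigenvalues $\lambda,\lambda'$,
$$l\lambda=l'\lambda',\quad1\le l'\le l\quad\Longrightarrow\quad l'=l,\ \lambda'=\lambda.\tag{7}$$

Put $\Gamma=A_0^{-1}B_0$ and $S_k=\sum_{j>k}a_j^TA^{j-k}\Gamma$, so that $S_L=0$. Since $B=(A-I)\Gamma$, the vector (6) equals $S_k-S_{k+1}-a_{k+1}^T\Gamma$. Hence every $S_k$ is rational.

Let $P_\lambda$ be the spectral projections of $A_0$ and $Q$ its nilpotent part. They have algebraic entries. For a chosen prime $l$,
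$$S_{L-l}=\sum_{l'=1}^{l}\sum_{\lambda'}e^{l'\lambda'\tau}\,a_{L-l+l'}^TP_{\lambda'}\exp(l'\tau Q)\Gamma.\tag{8}$$
The exponents are nonzero algebraic numbers, and the coefficients are algebraic. By (7), the exponent $l\lambda\tau$ occurs only once. The Lindemann–Weierstrass theorem therefore gives
$$a_L^TP_\lambda\exp(l\tau Q)\Gamma=0\quad\text{for every }\lambda.$$

The left side is a polynomial in $l$ of degree less than $n$, and it vanishes at $n$ primes. Thus $a_L^TP_\lambda Q^i\Gamma=0$ for all $\lambda$ and $i\ge0$. It follows that $a_L^TA_0^iB_0=0$ for all $i\ge0$, and controllability gives $a_L=0$. ∎

Fix a positive integer $q$ such that $q\eta C/\mu$ and $qD$ are integer matrices.

**Lemma 2.** For every $\zeta'>0$ there is $K_0$ with the following property. For each $\theta\in\mathbb R^n$ there are $v_0,\dots,v_{L-1}\in q\mu\mathbb Z^m$ with $\|v_j\|\le K_0$, and $\xi_0=0,\xi_1,\dots,\xi_L\in q\eta\mathbb Z^n$, such that $r_j=\xi_{j+1}-A\xi_j-Bv_j$ satisfies
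$$\|r_j\|<\zeta'\quad(j<L-1),\qquad\|r_{L-1}-\theta\|<\zeta'.$$

*Proof:* Let $z_j=\sum_{i<j}A^{j-1-i}Bv_i$. Apply Kronecker's theorem to the matrix taking $(v_i/(q\mu))_{i=0}^{L-1}$ to $(z_j/(q\eta))_{j=1}^L$, with $b=(0,\dots,0,-\theta/(q\eta))$. Every integer vector $a$ in that theorem makes (6) rational. By Lemma 1 it has $a_L=0$, so $a^Tb=0$.

We can therefore make $\xi_j-z_j$ arbitrarily close to $0$ for $j<L$, and to $\theta$ for $j=L$. Since $r_j=(\xi_{j+1}-z_{j+1})-A(\xi_j-z_j)$, the inequalities follow.

The same choice works for all nearby $\theta$. A translation of $\theta$ by $q\eta\mathbb Z^n$ can be absorbed in $\xi_L$. By compactness of $\mathbb R^n/q\eta\mathbb Z^n$, finitely many choices of $(v_j,\xi_j)_{j<L}$ suffice. ∎

To prove the theorem, assume $\zeta<\eta$. Put $\zeta'=\zeta/(4L)$ and $\bar e=(1-\zeta/\eta)e^\circ$.

The output errors possible at $(\hat x,\hat u)$ depend only on its class modulo $q\eta\mathbb Z^n\times q\mu\mathbb Z^m$. For each $k$, select a class that permits $d^\circ[k]$, taking the zero class for $k<L$.

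We construct grid sequences in stages, at first without requiring their errors to be small. Start with $\hat x[0],\dots,\hat x[L-1]$ and $\hat u[0],\dots,\hat u[L-2]$ equal to zero. At stage $k=L-1,L,\dots$, proceed as follows.

1. Append $\hat u[k]$ and $\hat x[k+1]$ in their selected classes, with $\|\hat u[k]-u^\circ[k]\|\le q\mu/2$.
2. Apply Lemma 2 with $\theta=\bar e[k]-e[k]$, using the current value of $e[k]$.
3. Add each $v_j$ to $\hat u[k+1-L+j]$ and each $\xi_j$ to $\hat x[k+1-L+j]$.

A stage preserves all classes and brings $e[k]$ within $\zeta'$ of $\bar e[k]$. It moves each of the preceding $L-1$ errors by less than $\zeta'$. Earlier errors do not change, because $\xi_0=0$.

Each variable is modified in at most $L$ stages, so the construction defines infinite sequences. They satisfy
$$\|e[k]-\bar e[k]\|\le\zeta/4,\qquad\|\hat u[k]-u^\circ[k]\|\le q\mu/2+LK_0=:K.$$
Consequently $\|e[k]-e^\circ[k]\|\le\zeta$ and $\|e[k]\|\le\eta/2-\zeta/4$. They thus form a trajectory without state ties, and the selected classes permit $d=d^\circ$. ∎

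*Verification of Remark 3.* Let $A_0,B_0$ be real, and suppose that Lemma 1 fails for uncountably many $\tau$. Then one rational choice of the $a_j$, with $a_L\ne0$, and of the values (6) occurs for uncountably many $\tau$. By analyticity it occurs for all $\tau$, so each $S_k$ is constant in $\tau$. Linear independence of the functions $\tau^ie^{\beta\tau}$, applied to (8), gives $a_L=0$ as before, a contradiction.

For the perturbation claim, apply Lemma 2 with $\zeta'/2$. Its finitely many choices remain valid with $\zeta'$ for all matrices near $(A,B)$.

## Appendix II: Proof of Theorem 2

We prove a statement that also covers the feedback loop. Consider a transition system whose transitions obey a linear state-space model with Schur stable state matrix, input $w$, and error $\varepsilon$ in a compact symmetric set $\mathcal E\ni0$. From rest, write $y=Gw+N\varepsilon$, and use definitions (2) and (3).

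Call the system *steerable* if there is $L$ such that every $\zeta>0$ admits a constant $K$ with this property: for any $w^\circ$ and any $\mathcal E$-valued $\varepsilon^\circ$ vanishing for $k<L$, some trajectory from rest satisfies $\|w[k]-w^\circ[k]\|\le K$ and $\|\varepsilon[k]-\varepsilon^\circ[k]\|\le\zeta$ for all $k$.

**Lemma 3.** For a steerable system and $\rho\ge0$, the conclusions of Theorem 2(i) hold. If $\kappa>0$, then $\alpha^*(\nu,\rho)=\infty$ for $\nu\ge\nu_\tau$.

*Proof:* The function $\alpha^*$ is nondecreasing in $\nu$, so take $\nu=\nu_\tau-\delta$ with $0\le\delta<1$. Constants $c$ depend only on the linear model, $\mathcal E$ and $\rho$. For square-summable $w,z$ and $y=Gw+z$, expansion gives
$$\sum_ks(w[k],y[k])=\langle w,\Psi w\rangle+\delta\|w\|_2^2+\langle(I-2\rho G)w,z\rangle-\rho\|z\|_2^2.\tag{9}$$

**A stationary problem.** For a square-integrable stationary process $v$, let
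$$a(v)=\mathbb E\,\sigma((Mv)[0]),\qquad b(v)=\mathbb E\,v[0]^T(\Psi v)[0].$$
Since $0\preceq\Psi\preceq cI$, the spectral representation gives $b(v)\ge0$ and $\mathbb E|(\Psi v)[0]|^2\le c\,b(v)$. For $\delta>0$, define
$$\Phi(\delta)=\sup_v\big\{a(v)-b(v)-\delta\,\mathbb E|v[0]|^2\big\}.$$
Optimizing over the amplitude of $v$ yields
$$\delta\Phi(\delta)=\sup_{\mathbb E|v[0]|^2=1}\frac{a(v)^2}{4(1+b(v)/\delta)},$$
and $a(v)\le c$ in this supremum. We claim that
$$\limsup_{\delta\downarrow0}\delta\Phi(\delta)\le\kappa^2/4.\tag{10}$$

If the upper limit is positive, choose $\delta_j\to0$ and unit-power processes $v_j$ approaching it. Then $b(v_j)\to0$. Their laws are tight in the product topology, so a subsequence converges weakly to a stationary $v$ with $\mathbb E|v[0]|^2\le1$.

The expectation of a seminorm of a filtered process converges along this subsequence. For a finite impulse response this follows from uniform integrability, and for a summable one by truncation. Hence $\mathbb E|(\Psi v)[0]|=0$ and $a(v_j)\to a(v)\le\kappa$. This proves (10).

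**Upper bound.** Let $\delta>0$, and take a trajectory of length $T\ge1$ from any state $x_0$. Extend $w$ and $\varepsilon$ by zero and continue the linear model. Then $y=Gw+N\varepsilon+f$, where the free response satisfies $\|f\|_2\le c|x_0|$.

The supply at times $k\ge T$ is nonpositive. By (9) and Young's inequality,
$$-\sum_{k=0}^{T-1}s\le\Big[\sum_{k=0}^{T-1}\sigma((Mw)[k])-\langle w,\Psi w\rangle-(\delta-\delta^2)\|w\|_2^2\Big]+cT+\frac{c|x_0|^2}{\delta^2}.\tag{11}$$

Let $\chi_j$ be independent fair signs, and let $k_0$ be independent of them and uniform on $\{0,\dots,T-1\}$. The process $v[k]=\sum_j\chi_jw[k+k_0-jT]$ is stationary, and
$$\mathbb E|v[0]|^2=\frac{\|w\|_2^2}{T},\qquad b(v)=\frac{\langle w,\Psi w\rangle}{T},\qquad a(v)\ge\frac1T\sum_{k=0}^{T-1}\sigma((Mw)[k]).$$
The last relation is Jensen's inequality, conditional on $k_0$ and $\chi_0$. The bracket in (11) is therefore at most $T\Phi(\delta-\delta^2)$.

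Take $\alpha=\tau(\Phi(\delta-\delta^2)+c)$. Following [2], let $V(x_0)$ be the supremum of $\sum(-\tau s-\alpha)$ over finite trajectories from $x_0$, including the empty one. By (11), $0\le V(x_0)\le\tau c|x_0|^2/\delta^2$. Concatenating a transition with a trajectory gives (1). Together with (10), this proves finiteness and the upper bound in (4).

**Lower bound.** Suppose that (1) holds. Fix a lossless input $v$, and numbers $R\ge0$ and $\zeta>0$. Write $v_T=v\mathbf 1_{[L,T)}$. Apply steerability to $w^\circ=Rv_T$, choosing $\varepsilon^\circ$ to vanish outside $[L,T)$ and to satisfy
$$(Mv)[k]^T\varepsilon^\circ[k]=-\sigma((Mv)[k]),\qquad L\le k<T.$$

Cut the resulting $w,\varepsilon$ to $[0,T)$, continue the linear model, and use (9) with $z=N\varepsilon$. The terms with $k\ge T$ have total size at most $c|x[T]|^2$. Since $\|w-Rv_T\|_2\le cK\sqrt T$,
$$\begin{aligned}
\sum_{k=0}^{T-1}s\le{}&2R^2\langle v_T,\Psi v_T\rangle+\delta\big(R\|v_T\|_2+cK\sqrt T\big)^2+R\langle Mv_T,\varepsilon^\circ\rangle\\
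&+c\zeta R\sqrt T\,\|v_T\|_2+c(K+K^2)T+c|x[T]|^2.
\end{aligned}\tag{12}$$
For some $\beta<1$, stability gives
$$|x[T]|\le c\Big(1+K+R\sum_{j\ge1}\beta^j|v[T-j]|\Big).$$
The second moment of this bound is finite and independent of $T$.

The impulse responses of $\Psi$ and $M$ decay exponentially in both directions. Hence, for $H=\Psi$ and $H=M$,
$$\mathbb E\|Hv_T-(Hv)\mathbf 1_{[L,T)}\|_2^2=O(1).$$
It follows that $\mathbb E\langle v_T,\Psi v_T\rangle=o(T)$ and $\mathbb E\langle Mv_T,\varepsilon^\circ\rangle=-a(v)T+o(T)$.

By (1), the left side of (12) is at least $-(V(0)+T\alpha)/\tau$. Insert the bound on $x[T]$, take expectations, divide by $T$, and let $T\to\infty$. We obtain
$$\alpha/\tau\ge R\,(a(v)-c\zeta)-\delta(R+cK)^2-c(K+K^2).\tag{13}$$

Here $K$ does not depend on $R$ or $\delta$. Taking $R=a(v)/(2\delta)$ gives
$$\liminf_{\delta\downarrow0}\delta\alpha^*/\tau\ge a(v)^2/4-c\zeta a(v).$$
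Let $\zeta\to0$ and take the supremum over $v$. This completes (4).

If $\kappa>0$ and $\delta=0$, choose $v$ and $\zeta$ with $a(v)>c\zeta$. Letting $R\to\infty$ in (13) shows that no finite $\alpha$ works. ∎

Theorem 1 says that $T_{\tau\mu\eta}(\Sigma)$ is steerable, so part (i) follows.

For (ii), take a critical frequency $\omega$ and a unit vector $v_0\in\ker\Psi(e^{i\omega})$. With a uniform random phase $\phi$, the process
$$v[k]=\sqrt2\operatorname{Re}\big(e^{i(\omega k+\phi)}v_0\big)\tag{14}$$
is lossless. The block of $M(e^{i\omega})v_0$ paired with the state error is
$$(e^{-i\omega}I-A^T)^{-1}C^T(I-2\rho G(e^{i\omega}))v_0.$$
If this block is nonzero, then $\kappa>0$. Since $C^T$ is injective, it suffices to show $(I-2\rho G)v_0\ne0$.

This is clear for $\rho=0$. For $\rho>0$, the identity
$$(I-2\rho G)^*(I-2\rho G)=I-4\rho\Pi\tag{15}$$
shows that $(\omega,v_0)$ maximizes $|(I-2\rho G)v|$ over frequencies and unit vectors. If the maximum were zero, $G$ would be constant, so $CA^jB=0$ for all $j$. Lemma 1, with $a_L^T$ any row of $C$ and all other $a_j$ zero, would then give $C=0$. This contradiction and Lemma 3 prove (ii).

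For (iii), the spectral measure of a lossless input is supported on $\pm\omega$. Thus $v[k]=Ye^{i\omega k}$ with $Y$ real if $\omega\in\{0,\pi\}$, and $v[k]=\sqrt2\operatorname{Re}(Ye^{i\omega k})$ otherwise. In both cases, averaging over $k$ gives $\mathbb E|Y|^2\le1$.

Here $\sigma(p_x,p_y)=\frac\eta2\|p_x\|_1+|p_y|\max\mathcal D$, and (15) gives $|1-2\rho G(e^{i\omega})|=\sqrt{1-4\rho\nu_\tau}$. Average $\mathbb E\,\sigma((Mv)[k])$ over $k$. In the irrational case, equidistribution makes each absolute cosine average to $2/\pi$. The result is $\mathbb E|Y|$ times the right side of (5). Finally $\mathbb E|Y|\le1$, with equality for a fair sign or a uniform phase, respectively. ∎

## Appendix III: Proof of Theorem 3

For small $\gamma$, Assumption 2(a) keeps all successors in $X$. Put
$$p(x,u)=\big(\nabla V_0(F(x,u)),\,-\tau(u-2\rho h(x,u))\big).$$
Uniformly over transitions,
$$V_0(\hat x[k+1])-V_0(\hat x[k])-\tau s=-W+p^T(e,d)+o(\gamma),\tag{16}$$
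where $W$ and $p$ are evaluated at $(\hat x[k],\hat u[k])$. The maximum of $p^T(e,d)$ over the box of allowed errors is $\gamma g_t$.

**Upper bound.** In a finite model, $\alpha^*$ is the larger of $0$ and the greatest mean of $-\tau s$ around a cycle. Necessity follows by summing (1). For sufficiency, the supremum of $\sum(-\tau s-\alpha)$ over paths is finite when no cycle has positive sum.

Suppose that $\limsup\alpha^*_{\gamma t}/\gamma>0$, and take a sequence approaching this upper limit. Traverse an optimal cycle from a uniformly random starting point. This gives a stationary process, and (16) yields
$$0<\alpha^*_{\gamma t}\le-\mathbb EW+\gamma\,\mathbb Eg_t+o(\gamma).$$
Thus $\mathbb EW\to0$. A subsequence of these processes converges weakly on the compact space $(X\times U)^{\mathbb Z}$. The limit obeys the unrounded dynamics and lies in $Z$, so it is a lossless motion. Continuity of $g_t$ proves the upper bound.

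**Lower bound.** The quantity $\mathbb Eg_t$ is linear in $t$. Choose countably many lossless motions whose coefficient vectors are dense among all such vectors. They determine $\Lambda(t)$ for every $t$. It therefore suffices to fix one motion $(x,u)$ and prove $\liminf\alpha^*_{\gamma t}/\gamma\ge\mathbb Eg_t$ for almost every $t$.

Put $S=\operatorname{diag}(t^x,t^y)$, $S_u=\operatorname{diag}(t^u)$ and $\Theta=S^{-1}JS_u$. Fix a point of $Z$ and a nonzero $a\in\mathbb Z^{n+m}$. By Assumption 2(c), some entry of $a^TS^{-1}J$ is a nonzero linear form in the reciprocals of $(t^x,t^y)$. The corresponding entry of $a^T\Theta$ is then not an integer for almost every $t$.

By the theorems of Fubini and Kronecker, almost every $t$ has the following property: $\Theta(x[0],u[0])\mathbb Z^m$ is almost surely dense modulo $\mathbb Z^{n+m}$. Fix such a $t$ and $0<\zeta<1/10$.

Call a point *good* if $\{\Theta z:z\in\mathbb Z^m,\ \|z\|\le K\}$ comes within $\zeta$ of every point modulo $\mathbb Z^{n+m}$. Choose $K$ so that $(x[0],u[0])$ is good with probability at least $1-\zeta$.

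Start at a grid point nearest to $x[0]$. Let $\bar u[k]$ be a grid point nearest to $u[k]$, and use inputs
$$\hat u[k]=\bar u[k]+\gamma S_uz[k],\qquad z[k]\in\mathbb Z^m,\quad\|z[k]\|\le K.$$
The motion lies in $Z\cap(F(X\times U)\times U)$, a compact subset of the interior of $X\times U$. These choices are therefore admissible for small $\gamma$.

For any choice of the $z[k]$, contraction gives $\hat x[k]-x[k]=O(\gamma)$, uniformly in time and in the sample path. Since $W$ has an interior minimum at $(x[k],u[k])$, it follows uniformly that $W(\hat x[k],\hat u[k])=o(\gamma)$. Also,
$$(F,h)(\hat x[k],\hat u[k])=(F,h)(\hat x[k],\bar u[k])+\gamma S\,\Theta(x[k],u[k])z[k]+o(\gamma).$$

At a good point we can thus choose $z[k]$ so that $(\gamma S)^{-1}(e[k],d[k])$ is within $2\zeta$ of $(\frac12-3\zeta)\operatorname{sign}p(x[k],u[k])$. The right side of (16) is then at least
$$(1-10\zeta)\,\gamma\,g_t(x[k],u[k])-o(\gamma).$$
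At other points it is at least $-\gamma\max g_t-o(\gamma)$.

Sum over $T$ steps and combine with (1). Both $V_0$ and any storage function are bounded on the finite state set. Taking expectations and letting $T\to\infty$ gives
$$\alpha^*_{\gamma t}\ge\gamma(\mathbb Eg_t-c\zeta)-o(\gamma),$$
with $c$ independent of $\zeta$. Let $\gamma\to0$ and then $\zeta\to0$. ∎

## Appendix IV: Proof of Theorem 4

**Steerability.** Take targets $w^\circ$ and $(e^\circ,d^\circ,r^\circ)$ vanishing for $k<L$. After changing $r^\circ$ by at most $\zeta$, we may assume $\|r^\circ[k]\|<\mu/2$. Drive the linear loop from rest by these signals. Denote the plant signals by $u_1^\circ,y_1^\circ$, and the controller signals by $u_2^\circ=w_2^\circ+y_1^\circ+r^\circ$ and $y_2^\circ$.

Apply Theorem 1 to $(u_2^\circ,e^\circ,d^\circ)$, obtaining $\hat u_2$ and $\hat y_2$. Since $A$ is Schur stable, $\|\hat y_2[k]-y_2^\circ[k]\|\le c(K+\zeta)$. Set
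$$w_1=w_1^\circ+\hat y_2-y_2^\circ,\qquad w_2=w_2^\circ+\hat u_2-u_2^\circ.$$
The plant again receives $u_1^\circ$, and $\hat u_2=w_2+y_1^\circ+r^\circ$. This is a trajectory of the quantized loop with $w-w^\circ$ uniformly bounded. Hence the loop is steerable, and Lemma 3 gives finiteness and the limit.

**Positivity.** Work at a critical frequency where $G_2-G_1^*$ is nonsingular. Let $v=(v_1,v_2)$ be a unit vector in the kernel of the closed-loop $\Psi$, and put
$$y=G_cv,\qquad p=(p_1,p_2)=(\Delta^*)^{-1}(v-2\rho y).$$
The state-error block of $Mv$ is $(e^{-i\omega}I-A^T)^{-1}C^Tp_2$. Using the lossless input (14), it suffices to show that $p_2\ne0$.

Let $\beta=1-4\rho\nu_c$. If $\beta=0$, then (15) forces $G_c\equiv I/(2\rho)$, that is, $\Delta=2\rho\operatorname{diag}(G_1,G_2)$. The first block row would give both $G_1=0$ and $2\rho G_1=I$. So $\beta\ne0$.

Suppose that $p_2=0$. The definition of $p$ and the equation $\Psi v=0$ become
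$$v-2\rho y=(p_1,\,G_1^*p_1),\qquad y+(G_1^*p_1,\,0)=2\nu_cv.$$
With $\xi=v_1+2\rho v_2$, they give in turn
$$y_2=2\nu_cv_2,\qquad G_1^*p_1=\beta v_2,\qquad y_1=2\nu_cv_1-\beta v_2,\qquad p_1=\beta\xi.$$
Hence $G_1^*\xi=v_2$.

The loop equation $y_2=G_2(v_2+y_1)$ reads $2\nu_cv_2=2\nu_cG_2\xi$. Since $\nu_c\ne0$, we obtain $(G_2-G_1^*)\xi=0$. Thus $\xi=0$, and then $v=0$, a contradiction. Therefore $\kappa_c>0$, and Lemma 3 gives the last assertion. ∎
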